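# The Spectral Gap Does Not Control Non-Convex Optimization by Non-Reversible Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Adding an anti-symmetric matrix $J$ to the drift of the Langevin diffusion can only enlarge its spectral gap, and guarantees for Non-reversible Stochastic Gradient Langevin Dynamics (NSGLD) are expressed through this larger gap. We show that the gap can underestimate the optimization time exponentially. In every large dimension $d$ we construct a smooth dissipative objective and a constant $J$ such that the inverse spectral gap, $\|J\|$, the inverse temperature and all constants of the objective are polynomially bounded in $d$. Yet, from a suitable starting point, the diffusion stays a constant above the global minimum for time $e^{cd}$. The same holds for NSGLD with exact gradients and every step size below an inverse polynomial threshold. In this example the prefactor in the exponential convergence to equilibrium is at least doubly exponential in $d$, and $J$ multiplies the spectral gap by at least $e^{cd}$. Conversely, on instances of polynomial size, the gap truncated at one exceeds the reversible gap by a factor of at most $e^{O(d\log d)}$.

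## 1 Introduction

Consider minimizing a smooth, possibly non-convex function $F:\mathbb R^d\to\mathbb R$, such as an empirical risk. Given an inverse temperature $\beta$ and an anti-symmetric matrix $J$, the non-reversible Langevin diffusion is

$$dX(t)=-A_J\nabla F(X(t))\,dt+\sqrt{2\beta^{-1}}\,dB(t),\qquad A_J=I+J. \tag{1.1}$$

Its stationary law $\pi\propto e^{-\beta F}$ does not depend on $J$ and concentrates near the global minima when $\beta$ is large. NSGLD is the Euler scheme

$$X_{k+1}=X_k-\eta A_Jg_k+\sqrt{2\eta\beta^{-1}}\,\xi_k, \tag{1.2}$$

where $g_k$ estimates $\nabla F(X_k)$ and the $\xi_k$ are independent standard Gaussians. The case $J=0$ is SGLD.

Let $|\lambda_J|$ be the spectral gap of (1.1). Raginsky, Rakhlin and Telgarsky [RRT17] proved that SGLD finds an approximate global minimizer in a number of steps polynomial in $1/|\lambda_0|$ and the parameters of the problem. Since $|\lambda_J|\ge|\lambda_0|$ [HHS05], one would like the same guarantee for NSGLD with $\lambda_J$ in place of $\lambda_0$.

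Hu, Wang, Gao, Gürbüzbalaban and Zhu [HWG+20] proved finite-time bounds for NSGLD. They summarize them as an iteration count polynomial in $1/|\lambda_J|$, $\beta$, $d$, $\|A_J\|$ and the inverse accuracy. The bounds themselves also contain the prefactor $C_J$ of the exponential convergence to equilibrium, whose dependence on $J$ is left open. A prefactor exponential in a polynomial of the parameters would be harmless, because it costs only polynomially more time. We show that no such bound on $C_J$ exists, and that no other analysis can give the polynomial guarantee for small step sizes.

**Contributions.**

(1) We construct instances of polynomial size with $|\lambda_J|\ge d^{-C}$ on which (1.1), from a suitable starting point, needs time $e^{cd}$ to approach the minimum value (Theorem 1). On these instances $C_J\ge\exp(e^{cd})$ (Corollary 1).

(2) We prove the same lower bound for NSGLD with exact gradients and any step size $\eta\le d^{-C}$ (Theorem 2).

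(3) We prove a general upper bound on the gain in spectral gap (Theorem 3). Together with the example, it places the largest value of $\min\{|\lambda_J|,1\}/|\lambda_0|$ over instances of size at most $d^C$ between $e^{cd}$ and $e^{O(d\log d)}$.

**Related Literature.** For quadratic $F$, Lelièvre, Nier and Pavliotis [LNP13] found the optimal $J$ and bounded the corresponding prefactor. For a fixed Morse function and $\beta\to\infty$, Le Peutrec and Michel [LM20] obtained sharp asymptotics of $\lambda_J$. In that regime, Bony and Michel [BM23] tuned perturbations at three saddle points to produce a $2\times2$ Jordan block at the spectral gap. We also tune barriers, but exponentially many of them, and the tuning changes the order of the gap.

For general non-reversible processes, relaxation is governed by singular values rather than eigenvalues [Cha23, EL26]. See [EL26, Example 6] for a chain on the hypercube where the two differ by a factor linear in the dimension. The closest result to ours is due to Mehta and Schulman [MS20]. They construct doubly stochastic $N\times N$ matrices with all nontrivial eigenvalues zero and edge expansion at most $N^{-1/2}$, and they prove a converse of which Theorem 3 is a diffusion analogue. Their construction prescribes the entries of a matrix exactly. In (1.1) one can choose only a scalar function and a constant matrix, the stationary current must follow level sets of $F$, and the generator satisfies a sector condition. We know of no earlier superpolynomial separation between $1/|\lambda_J|$ and the convergence time of (1.1) on instances of polynomial size.

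We borrow several ideas. The algebraic model is the winning streak chain and its time reversal [LP17]. The one-way transport is suggested by the fact that half-plane diffusions with horizontal drift have asymmetric boundary traces [Kwa23]. The proofs use Khasminskii's cycles [Kha12], a Harnack inequality of Wang's type [Wan97], and factorization of analytic matrix functions through operator roots [Mar88].

## 2 Preliminaries

We use the assumptions of [HWG+20] with every sample loss equal to $F$. The empirical and population risks then coincide, and gradients are exact.

**Assumption 1.** $F\ge0$, $F(0)\le A$ and $|\nabla F(0)|\le B$.

**Assumption 2.** $\nabla F$ is $M$-Lipschitz.

**Assumption 3.** $\langle x,\nabla F(x)\rangle\ge m|x|^2-b$ for all $x$, and $\beta\ge3/m$.

An *instance* is a triple $(F,J,\beta)$ satisfying these assumptions. Its *size* is

$$\mathsf P=2+d+\beta+A+B+M+b+m^{-1}+\|J\|.$$

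The generator $\mathcal L_J$ of (1.1) has compact resolvent on $L^2(\pi)$. Let $\lambda_J<0$ be the largest real part of a nonzero eigenvalue. With $\mathcal E(f)=\beta^{-1}\int|\nabla f|^2d\pi$, integration by parts gives

$$\operatorname{Re}\langle-\mathcal L_Jf,f\rangle=\mathcal E(f),\qquad|\operatorname{Im}\langle\mathcal L_Jf,f\rangle|\le\|J\|\,\mathcal E(f). \tag{2.1}$$

Let $C_J\in[1,\infty]$ be the smallest constant such that, for all $f$ and $t\ge0$,

$$\|e^{t\mathcal L_J}f-\pi(f)\|_{L^2(\pi)}\le\sqrt{C_J}\,e^{\lambda_Jt}\,\|f-\pi(f)\|_{L^2(\pi)}. \tag{2.2}$$

By (2.1), this inequality also holds with $\sqrt{C_J}\,e^{\lambda_Jt}$ replaced by $e^{\lambda_0t}$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

## 3 Main Results

Section 4 describes the example, and the appendices contain the proofs.

### 3.1 Slow Convergence to Equilibrium

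**Theorem 1.** *For every sufficiently large $d$ there are an instance $(F,J,\beta)$ on $\mathbb R^d$ of size at most $d^C$, with $F$ smooth and $\min F=0$, and a point $x_0$ with $|x_0|\le\sqrt{b/m}$, such that:*

1. $|\lambda_J|\ge d^{-C}$;
2. $\pi(F)\le1/d$;
3. *with probability at least $1-e^{-cd}$, the diffusion (1.1) started at $x_0$ satisfies $F(X(t))\ge3/4$ for all $t\le e^{cd}$.*

**Corollary 1.** *On these instances, $C_J\ge\exp(e^{cd})$ and $|\lambda_0|\le e^{-cd}$.*

### 3.2 Lower Bound for Empirical Risk Minimization

**Theorem 2.** *On the instances of Theorem 1, run (1.2) from $x_0$ with $g_k=\nabla F(X_k)$ and any step size $0<\eta\le d^{-C}$. With probability at least $1-e^{-cd}$,*

$$F(X_k)-\min F\ge3/4\qquad\text{for all }k\le e^{cd}/\eta.$$

Thus the Gibbs measure is within $1/d$ of optimal and the inverse gap is polynomial, but NSGLD with small steps needs exponentially many iterations to reach expected suboptimality $1/2$.

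### 3.3 Discussion: NSGLD vs SGLD

Theorem 1 and Corollaries 1–2 of [HWG+20] retain a constant that is at least $C_J$, so our results do not contradict them. Our results show that this constant cannot be absorbed into a polynomial iteration count.

The comparison with SGLD in [HWG+20, Section 3.3] assumes that the constant has order $|\lambda_0|^{-1/2}$. This fails in our example. Our $\pi$ is the convolution of $\mathcal N(0,\sigma^2I)$ with a measure supported in a ball of some radius $D$, and such a law has Poincaré constant at most $\sigma^2e^{4D^2/\sigma^2}$ [BGMZ18]. Hence $1/|\lambda_0|\le\exp(d^C)$, whereas $C_J\ge\exp(e^{cd})$.

Quadratic objectives cannot behave this way. If $F(x)=\frac12x^TSx$, then $|\lambda_J|$ is the least real part of an eigenvalue of $A_JS$. Therefore

$$\frac d{|\lambda_J|}\ge\operatorname{tr}(A_JS)^{-1}\ge\frac{\operatorname{tr}S^{-1}}{\|A_J\|^2}\ge\frac1{\|A_J\|^2|\lambda_0|},$$

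and the gain is polynomial. For general objectives, the gain $e^{cd}$ in our example is optimal up to a factor $\log d$ in the exponent.

**Theorem 3.** *Every instance of size $\mathsf P$ satisfies $\min\{|\lambda_J|,1\}\le\mathsf P^{Cd}\,|\lambda_0|$.*

The example is a worst-case construction, and its weights are tuned by a fixed point argument. It uses $\|J\|$ of order $d^6$, and we do not know whether bounded $\|J\|$ suffices. We make no claim about large step sizes or other algorithms.

## 4 The Example

**Parameters.** Let $n=\lfloor d/C_0\rfloor$ and $N=2^n$, and write $\mathbb R^d=\mathbb C^{n+1}\oplus\mathbb R^{d-2n-2}$. If $C_0$ is large enough, random signs and Hoeffding's inequality give unit vectors $q_0,\dots,q_N$ in the second summand with $|q_i\cdot q_j|\le10^{-3}$ for $i\ne j$. Set

$$\tau=n^6,\quad\kappa=n^{12},\quad\sigma=n^{-40},\quad r=n^3\sigma,\quad H=e^{n^3},\quad h=n^{C_*}.$$

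The constant $C_*$ is chosen last. Put $h_0=H$ and $h_i=h$ for $1\le i\le N$. The anti-symmetric matrix is

$$J(z,u)=(-\mathrm i\tau z,0).$$

We define a finite measure $\mu$ on $\mathbb R^d$ as the sum of three parts.

**The surface.** For $w=\xi+\mathrm iy$ with $\xi\in\mathbb R/2\pi N\mathbb Z$ and $\frac12\le y\le2N$, let

$$\Phi(w)=\big(e^{\mathrm iw/2^k}\big)_{k=0}^n\in\mathbb C^{n+1}.$$

On the image $\Sigma$, the density of $\mu$ with respect to area is

$$\omega=\frac{y^{1/n}}{1+y^{-\kappa}}\,\mathbf 1_{\{-y\le\xi\le N+y\}}+\frac H{1+(N/y)^\kappa}.$$

We call the first term the *sheet* and the second the *cap*.

**The rods.** Let $p_0=\Phi(3N\mathrm i/2)$, and $p_j=\Phi(j+2\mathrm i)$ for $1\le j\le N$. Rod $j$ is the polygonal line $p_j\to q_j\to3q_j$, with mass $h_j$ per unit length.

**The links.** For each pair $i\ne j$, link $\{i,j\}$ is the segment from $3q_i$ to $3q_j$. Its three thirds carry mass $h_i/N$, $\theta_{ij}$ and $h_j/N$ per unit length, where $\theta_{ij}=\theta_{ji}$. We fix $\theta_{i0}=e^{-n^2}$. The other weights are free parameters:

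$$\theta_{ij}\in[\theta_-,\theta_+]:=[e^{-2n^3},e^{-2n^3/3}],\qquad1\le j<i\le N.$$

**The objective.** Let $\gamma$ be the density of $\mathcal N(0,\sigma^2I)$, and put

$$\rho=\mu*\gamma,\qquad\beta=n^3,\qquad F=\beta^{-1}\log(\max\rho/\rho).$$

**The idea.** Rods $1,\dots,N$ are shallow wells, each left in polynomial time. Rod $0$ and the cap form a deep well. The surface is a piece of the hyperbolic plane, so exponentially many wells fit in a ball of radius $O(\sqrt n)$.

Because $\Sigma$ is a complex curve, $J$ turns the slight vertical tilt $y^{1/n}$ into a strong horizontal drift. The process therefore moves from well $i$ to wells $j>i$ and almost never backwards, and it needs exponential time to reach the deep well. If it never moved backwards, its transition matrix would be triangular and all nonzero eigenvalues would be large.

The rare returns from the deep well break this triangular form. We tune the links so that, roughly, the rate from $i$ to $j<i$ equals the rate from $i$ to $0$ times the ratio of the stationary weights of $j$ and $0$. Once the zero eigenvalue is removed, the backward entries cancel exactly.

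## Appendix A: Proofs of the Main Results

### A.1 Technical Lemmas

**Conventions.** The letter $R$ denotes a power $n^C$ that may change from line to line. Its exponent never depends on $C_*$. A quantity is *negligible*, written $\epsilon$, if its modulus is at most $e^{-cn^4}$. Multiplication by $e^{O(n^3)}$ preserves this property, and $\mu$ has total mass $e^{O(n^3)}$. All estimates are uniform in $\theta$ and hold for $n$ large, depending on $C_*$.

Except in Section A.5, we speed up time by the factor $\beta$. The process $X_t$ then has generator

$$\mathcal L=\Delta+(A_J\nabla\log\rho)\cdot\nabla,$$

semigroup $\mathcal T_t$, and invariant measure $\rho(x)\,dx$, also written $\rho$.

Given $x$, let $p$ have the *posterior* law proportional to $\gamma(x-p)\mu(dp)$. Then $|p|\le2\sqrt n$ and

$$\nabla\log\rho(x)=\sigma^{-2}(\mathbb Ep-x),\qquad\nabla^2\log\rho(x)=\sigma^{-4}\operatorname{Cov}(p)-\sigma^{-2}I. \tag{A.1}$$

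So the drift is $R$-Lipschitz, and it is bounded by $R$ on $B(0,n)$.

Let $\mathsf S$ be the union of the rods, the links and $\Phi(\{\omega\ge e^{-n^4}\})$. Let $\mathcal G$ be its closed $r$-neighborhood. The *gate* $\Gamma_i$ is the closed $(d-1)$-dimensional disc of radius $r$ centered at $c_i=2q_i$ and orthogonal to $q_i$. Put $\Gamma=\bigcup_i\Gamma_i$. Functions on $\Sigma$ or on a link are extended to nearby points by nearest-point projection.

The following lemmas are proved in Appendix B.

**Lemma 1 (Geometry and drift).**

(a) *Two of the pieces (surface, rods, links) come within $20r$ of each other only within distance $Cnr$ of a point where they are attached. The gates separate $\mathcal G$ into a lower side, which contains the surface, and an upper side, which contains the links.*

(b) *If $\operatorname{dist}(x,\mathsf S)\le2r$, the posterior probability of $|p-x|>6r$ is negligible.*

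(c) *Let $x\in\mathcal G$. Suppose that $B(x,10r)$ misses the edge of $\Sigma$, and that in this ball $\mu$ is area measure with density $\tilde\omega(y)(1+O(\sigma^2))$. Suppose that $G=y\,\partial_y\log\tilde\omega$ satisfies $|G|\le C\kappa$ and $|yG'|\le C\kappa^2$. If $\zeta(\xi,y)$ satisfies $y^k|\partial^k\zeta|\le C$ nearby for $k=1,2,3$, then at $x$*

$$\mathcal L\zeta=g\big[y^2(\zeta_{\xi\xi}+\zeta_{yy})+Gy(\zeta_y+\tau\zeta_\xi)\big]+O(1/n),\qquad|\nabla\zeta|^2=gy^2(\zeta_\xi^2+\zeta_y^2)+O(r),$$

*where $g=(y|\Phi'|)^{-2}\in[c,C]$.*

**Lemma 2 (Poincaré inequality).** *If $f\in H^1(\rho)$ vanishes on $\Gamma$, then $\int f^2\rho\le R\int|\nabla f|^2\rho$. If $f$ vanishes on $\Gamma\setminus\Gamma_i$ for some $i\ge1$, the same holds with $Rh$ in place of $R$.*

Let $t_0=\sigma$ and $T=\inf\{t\ge t_0:X_t\in\Gamma\}$. A *cycle* is the path on $[0,T]$, started on $\Gamma$.

**Lemma 3 (Cycles).** *Let $x\in\Gamma_i$.*

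(a) *The law of $X_{t_0}$ is within negligible total variation of a measure that does not depend on $x$ and is bounded by $R\rho/h_i$.*

(b) *$|\mathcal T_{t_0}f(x)|\le e^R\|f\|_{L^2(\rho)}$. At any other point of $\mathbb R^d$ this holds with some finite constant.*

(c) *There is $T_1\in[1,R]$, independent of $x$, $i$ and $\theta$, such that $\mathbb P_x(T>t)\le e^{-n^4t/T_1}$ for $t\ge T_1$.*

(d) *There is a grid dividing $[t_0,T_1]$ into at most $R$ intervals such that, except with negligible probability, all of the following hold: $T\le T_1$; $|X_t-c_i|\le\frac12$ on $[0,t_0]$; $X_t\in\mathcal G$ on $[t_0,T_1]$; and $X$ oscillates by at most $\sigma$ on each grid interval.*

We call a cycle *good* if the event in (d) holds. By (a), all starting points on one gate give the same probabilities after time $t_0$, up to negligible errors.

We often use the following argument. Suppose $\phi>0$ and $\mathcal L\phi\le0$ in a region. By optional stopping, the probability that $\phi(X_t)$ grows by a factor $K$ before $X$ leaves the region is at most $1/K$. A good cycle makes at most $R$ passages between two sets at distance more than $2\sigma$. It therefore makes at most $R$ *attempts* at such a growth, and we take a union bound over them. By the strong Markov property, this applies conditionally after any stopping time.

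The endpoints of successive cycles form a Markov chain on $\Gamma$. It satisfies Doeblin's condition, because $\Gamma$ is compact and the diffusion is non-degenerate. Let $\varpi$ be its invariant measure. For bounded $f$, stationarity of $\varpi$ gives $\mathbb E_\varpi\int_t^{T+t}f(X_s)\,ds=\mathbb E_\varpi\int_0^Tf(X_s)\,ds$. The occupation measure of a cycle is therefore invariant for the diffusion, and we can normalize $\varpi$ so that

$$\rho(E)=\int\varpi(dx)\,\mathbb E_x\int_0^T\mathbf 1_E(X_t)\,dt. \tag{A.2}$$

Put $\alpha_i=\varpi(\Gamma_i)$ and $P_{ij}=\mathbb P_{c_i}(X_T\in\Gamma_j)$.

**Lemma 4 (Transition probabilities).**

(a) *The probability that a cycle from $\Gamma_i$ is good and reaches the midpoint of a link is at most $RNe^{-n^2}/h_i$.*

(b) *$h_i/R\le\alpha_i\le Rh_i$ for all $i$.*

(c) *$P_{ij}\ge\theta_{ij}/(Rh)$ for $i\ge1$ and $j\ne i$.*

(d) *$1/(Rh)\le1-P_{ii}\le R/h$ for $i\ge1$.*

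(e) *$P_{ij}\le RN\theta_{ij}+RP_{i0}/H$ for $1\le j<i$.*

**Lemma 5 (Reduction to a matrix).** *There is a matrix $Q(\lambda)=(Q_{ij}(\lambda))_{0\le i,j\le N}$, analytic in $|\lambda|<2$ and real for real $\lambda$, with the following properties.*

(a) *$Q_{ij}(\lambda)=\mathbb E_{c_i}[e^{-\lambda T/T_1};\,T\le T_1,\,X_T\in\Gamma_j]+\epsilon$, uniformly in $\lambda$.*

(b) *$\alpha Q(0)=\alpha$.*

(c) *If $|\lambda|\le1$ and $\lambda/T_1$ is an eigenvalue of $\mathcal L$, then $I-Q(\lambda)$ is singular.*

(d) *$Q$ and $\alpha/\alpha_0$ depend continuously on $\theta$, uniformly for $|\lambda|\le1$.*

### A.2 Proof of Theorem 1: Size and Spectral Gap

**Step 0: size and concentration.** By (A.1), $M$ and $B$ are at most $R$. Assumption 3 holds with $m=1/(2\beta\sigma^2)$ and $b=4nm$. A minimizer lies in $B(0,2\sqrt n)$, so $F(0)\le2nM$. The point $x_0=c_{N/2}$ has norm $2\le\sqrt{b/m}$.

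The quantity $\beta\pi(F)$ equals the differential entropy of $\pi$ plus $\log\max\pi$. The entropy is at most $Cd\log d$ because $\pi$ has second moment $O(n)$. Also $\max\pi\le(2\pi\sigma^2)^{-d/2}$. Hence $\pi(F)\le Cn^{-2}\log n\le1/d$.

We now choose $\theta$ so that the gap is large.

**Step 1: removing the zero eigenvalue.** By Lemma 5(b), the row vector $a(\lambda)=\alpha(I-Q(\lambda))/\lambda$ is analytic. For $|\lambda|\le1$ and $t\in[t_0/T_1,1]$, the number

$$\frac{1-e^{-\lambda t}}\lambda=\int_0^te^{-\lambda s}ds$$

has real part at least $1/R$ and modulus at most $e$. Since $\sum_i\alpha_iP_{ij}=\alpha_j+\epsilon$, Lemmas 5(a) and 4(b) give

$$h_j/R\le\operatorname{Re}a_j(\lambda)\le|a_j(\lambda)|\le Rh_j\qquad(|\lambda|\le1).$$

For $1\le i,j\le N$ define

$$S_{ij}(\lambda)=\mathbf 1_{i=j}-Q_{ij}(\lambda)+V_{ij}(\lambda),\qquad V_{ij}=Q_{i0}\,a_j/a_0.$$

Suppose $(I-Q(\lambda))v=0$ with $v\ne0$ and $\lambda\ne0$. Then $a(\lambda)v=0$, which expresses $v_0$ through the other coordinates. Substituting, we find that $(v_1,\dots,v_N)$ is a nonzero null vector of $S(\lambda)$. So it suffices to make $S(\lambda)$ invertible near $0$.

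Put $\nu_i=hP_{i0}/H$. By Lemma 4(c), $\nu_i\ge e^{-n^3-n^2}/R$, which dominates all negligible terms. There is a fixed $R_0\le R$ such that

$$V_{ij}(0)\ge\nu_i/R_0,\qquad|V_{ij}(\lambda)|\le R_0\nu_i\qquad(|\lambda|\le1). \tag{A.3}$$

**Step 2: Taylor coefficients.** Let $\|\cdot\|_1$ be the maximal absolute column sum, and write $S(\lambda)=\sum_kS^{(k)}\lambda^k$. By Lemma 4(b,d), for $j\ge1$,

$$\sum_{i\ge1,\,i\ne j}P_{ij}\le\frac Rh\sum_{i\ne j}\alpha_iP_{ij}=\frac Rh\,\alpha_j(1-P_{jj})+\epsilon\le\frac Rh.$$

Thus, on the unit disc, $S(\lambda)$ is within $R/h$ of $\operatorname{diag}(Q_{ii}(0)-Q_{ii}(\lambda))$. Let $D=\operatorname{diag}(-Q_{ii}'(0))$. Its entries are at least $t_0/(2T_1)$. Cauchy's estimates give

$$\|D^{-1}\|_1\le R,\qquad\|S^{(0)}\|_1+\|S^{(1)}-D\|_1\le R/h,\qquad\|S^{(k)}\|_1\le C, \tag{A.4}$$

$$|S^{(k)}_{ij}|\le CP_{ij}+2R_0\nu_i\qquad(i\ne j). \tag{A.5}$$

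Put $\delta=h^{-1/2}$. We fix $C_*$ so large that $R\delta\to0$ for each of the finitely many quantities $R$ in this section.

**Step 3: a fixed point.** For a matrix $U$, write $S[U]=\sum_kS^{(k)}U^k$. Let $\mathcal U$ be the set of real upper triangular matrices with $\|U\|_1\le\delta$. On the product of $\mathcal U$ and the box of parameters $\theta$, consider the map

$$U\mapsto\operatorname{Up}\big(U-D^{-1}S[U]\big),\qquad\theta_{ij}\mapsto\operatorname{clip}\big(\theta_{ij}+S[U]_{ij}\big)\quad(j<i).$$

Here $\operatorname{Up}$ keeps the entries on and above the diagonal, and $\operatorname{clip}$ projects onto $[\theta_-,\theta_+]$. By (A.4), $\|U-D^{-1}S[U]\|_1\le R/h\le\delta$. So the map sends this compact convex set into itself. It is continuous by Lemma 5(d), and Brouwer's theorem gives a fixed point $(U,\theta)$. This $\theta$ defines our instance.

At the fixed point, $S[U]_{ij}=0$ for $j\ge i$. For $j<i$, a positive value of $S[U]_{ij}$ forces $\theta_{ij}=\theta_+$, and a negative value forces $\theta_{ij}=\theta_-$.

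**Step 4: $S[U]=0$.** Fix $i$. We show by induction on $j<i$ that

$$S[U]_{ij}=0\quad\text{and}\quad P_{ij}\le2R_0\nu_i.$$

Because $U$ is upper triangular,

$$S[U]_{ij}=S^{(0)}_{ij}+\sum_{k\ge1}\sum_{l\le j}S^{(k)}_{il}(U^k)_{lj}. \tag{A.6}$$

By (A.5) and the induction hypothesis, the double sum has modulus at most $C\delta(P_{ij}+R_0\nu_i)$. With (A.3), this gives

$$S[U]_{ij}=(1+o(1))V_{ij}(0)-(1+o(1))P_{ij}.$$

If $\theta_{ij}=\theta_+$, Lemma 4(c) gives $P_{ij}\ge e^{-2n^3/3}/(Rh)\gg R_0\nu_i$, so $S[U]_{ij}<0$. If $\theta_{ij}=\theta_-$, Lemma 4(e) gives $P_{ij}\le R\nu_i/h\ll\nu_i/R_0$, so $S[U]_{ij}>0$. Both cases contradict Step 3. Hence $S[U]_{ij}=0$, and then $P_{ij}\le2R_0\nu_i$. This completes the induction.

**Step 5: factorization.** Take $j=i$ in (A.6). The terms with $l<i$ sum to $O(R\nu_i)$, and $(U^k)_{ii}=U_{ii}^k$. Therefore

$$1-P_{ii}\le C|U_{ii}|+R\nu_i.$$

By Lemma 4(d), every eigenvalue $U_{ii}$ of $U$ has modulus at least $1/(Rh)$. Since $S[U]=0$,

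$$S(\lambda)=\sum_{k\ge1}S^{(k)}(\lambda^kI-U^k)=\Big(\sum_{k\ge1}S^{(k)}\sum_{l=0}^{k-1}\lambda^{k-1-l}U^l\Big)(\lambda I-U).$$

For $|\lambda|\le\delta$, the first factor is within $R\delta$ of $D$, so it is invertible. Thus $S(\lambda)$ is invertible for $|\lambda|<1/(Rh)$.

By Step 1 and Lemma 5(c), every nonzero eigenvalue $s$ of $\mathcal L$ has $|s|\ge1/(Rh)$. By (2.1), $|\operatorname{Re}s|\ge|s|/(1+\tau)$. Undoing the time change gives $|\lambda_J|\ge d^{-C}$. ∎

### A.3 Proof of Theorem 1(3) and Theorem 2

**Step 1: one cycle.** Consider a cycle from $\Gamma_i$ with $N/3\le i\le2N/3$. Say that it *fails* if it is not good, if it reaches the midpoint of a link, or if it reaches height $y=\sqrt N$ on the surface.

Below that height, $\xi$ changes by at most $C\sigma\sqrt N$ on each grid interval, and an excursion into a rod returns near the base of the same rod. So, until it fails, the cycle keeps $|\xi-i|\le R\sqrt N$ and stays far from the sides of the sheet.

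For $3\le y\le\sqrt N$ in this region, Lemma 1(c) applies with $G=O(1/n)$ and $\zeta=\log y$. It gives

$$\mathcal L\sqrt y=\big(-g/4+O(1/n)\big)\sqrt y\le0.$$

An attempt from $y=4$ therefore reaches $\sqrt N$ before $3$ with probability at most $2N^{-1/4}$. With Lemmas 3(d) and 4(a), the cycle fails with probability at most $RN^{-1/4}$.

A cycle that does not fail ends at a gate $j\ge1$ with $|j-i|\le R\sqrt N$. Along it, $\mu(B(X_t,6r))\le Ch$, so $\rho(X_t)\le e^{O(n\log n)}$. Since $\max\rho\ge\rho(c_0)\ge H$, we have $F(X_t)\ge3/4$ throughout the cycle.

**Step 2: many cycles, with a perturbed drift.** Let $Y$ solve the equation of $X$ with an additional adapted drift of norm at most $T_1^{-1/2}$, starting from $x_0=c_{N/2}$. Failure of a cycle is decided within time $T_1$. Over that time the Girsanov density has conditional second moment at most $e$. By Cauchy–Schwarz, a cycle of $Y$ from one of the gates above fails with conditional probability at most $RN^{-1/8}$.

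In $K=\lfloor N^{1/10}\rfloor$ cycles without failure, the gate index moves by at most $RK\sqrt N<N/6$. So the first $K$ cycles all succeed with probability at least $1-RN^{-1/40}$. On this event, $F(Y_t)\ge3/4$ and $|Y_t|<n$ for all $t\le t_1:=Kt_0$. Since $\beta t_1\ge e^{cd}$, the case of zero perturbation proves Theorem 1(3).

**Step 3: the Euler scheme.** In our time scale, (1.2) has step $\eta'=\eta/\beta$. Its continuous interpolation solves the equation of $X$ with an adapted drift error. Let $Y$ follow the interpolation until this error reaches $T_1^{-1/2}$, and follow the exact equation afterwards. Step 2 applies to $Y$.

The probability that the Brownian motion moves by more than $\eta'^{1/4}$ during some step before $t_1$ is at most

$$Cd\,(1+t_1/\eta')\exp\big(-\eta'^{-1/2}/(2d)\big).$$

This is at most $e^{-n}$ for every $\eta\le d^{-C}$, if $C$ is large. Outside this event, and while $|Y_t|<n$, the drift error is at most $R\eta'^{1/4}<T_1^{-1/2}$. So with probability at least $1-e^{-cd}$, the process $Y$ equals the interpolation up to time $t_1$ and satisfies $F(Y_t)\ge3/4$. ∎

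### A.4 Proof of Corollary 1

Let $f=\mathbf 1_{\{F\ge3/4\}}$, so that $\pi(f)\le2/d$. By Section A.3 and Lemma 3(b),

$$\tfrac12\le\mathcal T_{t_1}(f-\pi(f))(x_0)\le e^R\,\|\mathcal T_{t_1-t_0}f-\pi(f)\|_{L^2(\pi)}.$$

Put $t=\beta(t_1-t_0)\ge e^{cd}$. By (2.2) and the remark after it, the last norm is at most $\min\{\sqrt{C_J}\,e^{\lambda_Jt},\,e^{\lambda_0t}\}$. Hence $\log C_J\ge2|\lambda_J|t-R$ and $|\lambda_0|\le R/t$. Both claims follow, using $|\lambda_J|\ge d^{-C}$. ∎

### A.5 Proof of Theorem 3

Norms here are those of $L^2(\pi)$. Assumption 3 and integration by parts give

$$m\|xf\|^2\le(b+d/\beta)\|f\|^2+2\beta^{-1/2}\|xf\|\,\mathcal E(f)^{1/2}.$$

Hence $\|xf\|^2\le\mathsf P^C(\|f\|^2+\mathcal E(f))$. The complement of a centered cube of side $\mathsf P^C$ therefore contributes at most $(\|f\|^2+\mathcal E(f))/10$ to $\|f\|^2$.

Divide this cube into $K\le\mathsf P^{Cd}$ cubes of side $\mathsf P^{-C'}$, with $C'$ so large that $\beta F$ oscillates by at most one on each. If $f$ has $\pi$-mean zero on each small cube, the Poincaré inequality bounds their total contribution by $\mathcal E(f)/10$. Thus $\mathcal E(f)\ge4\|f\|^2$ on a subspace of codimension $K$. Consequently $-\mathcal L_0$ has at most $K$ eigenvalues below $2$.

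We may assume $\ell:=|\lambda_0|<1$. Work on functions of mean zero, and let $\Pi$ be the spectral projection of $-\mathcal L_0$ on $(0,2)$. By (2.1),

$$Z:=(-\mathcal L_J)^{-1}=(-\mathcal L_0)^{-1/2}(I+\mathcal A)^{-1}(-\mathcal L_0)^{-1/2},$$

where $\mathcal A$ is skew-adjoint and $\|\mathcal A\|\le\|J\|$. Put $E=(I-\Pi)Z(I-\Pi)$. Then $\|Z\|\le1/\ell$, $\|E\|\le\frac12$, and $Z-E$ has rank at most $2K$. Since $\operatorname{Re}(I+\mathcal A)^{-1}\ge(1+\|J\|^2)^{-1}$,

$$\operatorname{Re}\operatorname{tr}(Z-E)=\operatorname{Re}\operatorname{tr}\Pi Z\Pi\ge\frac1{(1+\|J\|^2)\ell}.$$

Let $\varrho=\min\{|\lambda_J|,1\}$. For $|z|<\varrho$, the operator $I-zZ$ is invertible. So the analytic function

$$\varphi(z)=\det\big(I-z(Z-E)(I-zE)^{-1}\big)$$

has no zeros in this disc. It satisfies $\varphi(0)=1$, $\varphi'(0)=-\operatorname{tr}(Z-E)$ and $\log|\varphi|\le2K\log(1+3\varrho/\ell)$. Carathéodory's inequality for $\log\varphi$ gives $|\varphi'(0)|\le(2/\varrho)\sup\log|\varphi|$. Therefore

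$$\varrho/\ell\le4K(1+\|J\|^2)\log(1+3\varrho/\ell).$$

Since $\log(1+x)\le\sqrt x$, we conclude that $\varrho/\ell\le48K^2(1+\|J\|^2)^2\le\mathsf P^{Cd}$. ∎

## Appendix B: Proofs of the Technical Lemmas

### B.1 Proof of Lemma 1

For $\frac14\le y\le4N$ and $1\le k\le4$, summing over dyadic scales gives

$$|\Phi^{(k)}(w)|^2=\sum_{l=0}^n4^{-kl}e^{-2y/2^l}\le Cy^{-2k},\qquad|\Phi'(w)|\ge c/y.$$

Take $w,w'$ with $y\le y'$, represented so that $|\xi-\xi'|\le\pi N$. Let $l\le n$ be least with $2^l\ge\max\{y,|w-w'|\}$, or let $l=n$ if there is none. Coordinate $l$ alone shows that

$$|\Phi(w)-\Phi(w')|\ge e^{-y/2^l}\big|1-e^{\mathrm i(w'-w)/2^l}\big|\ge c\min\{1,|w-w'|/y\}.$$

Consequently, in a ball of radius $c$ around any point of $\Sigma$, the slightly extended surface is a graph over its tangent plane, with derivatives up to order four bounded by $C$. Nearest-point projection is then defined within distance $c$, and its first three derivatives have operator norm at most $C$.

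(a) The points $p_i$ are $c$-separated and have norm at most $\sqrt{n+1}$. The point $(1-s)p_i+sq_i$ is at distance at least $s$ from $\Sigma$ and at least $cs$ from the other rods. It is also within $Cs\sqrt n$ of $p_i$. This handles the first segments of the rods, which are in particular $c/\sqrt n$ apart.

The remaining segments lie in the span of the nearly orthonormal $q_i$. Those without a common endpoint are $c$-separated, and those with one meet at an angle of at least $c$. Links have norm greater than $2$ and stay at distance more than $0.6$ from every segment $[q_i,2q_i]$. Finally, each gate is a full cross-section of the tube around its rod.

(b) Every $p\in\mathsf S$ has $\mu(B(p,r))\ge e^{-2n^4}$. So the posterior probability in question is at most $e^{O(n^4)}e^{-(36-9)n^6/2}$.

(c) By (b) and (A.1), the factor $1+O(\sigma^2)$ changes $\nabla\log\rho$ by $O(r)$, so we drop it. Let $p_*$ be the projection of $x$, and put $\nu=x-p_*$. Write the surface as $p_*+t+\chi(t)$, with $t$ tangent, $\chi$ normal, $\chi(0)=0$ and $D\chi(0)=0$.

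Up to negligible errors, the posterior of $t$ is supported in $|t|\le8r$. Its density is proportional to $e^{-\Psi(t)/\sigma^2}\hat\omega(t)$, where $\Psi=\frac12|t|^2+\frac12|\nu-\chi(t)|^2$ and $\hat\omega$ is $\tilde\omega$ times the area element. We have

$$\nabla\Psi(t)=\big(I-\nu\cdot D^2\chi(0)\big)t+O(r^3),\qquad\nabla\log\hat\omega(t)=\nabla_\Sigma\log\tilde\omega(p_*)+O(\kappa^2r).$$

Integration by parts gives $\mathbb E\nabla\Psi=\sigma^2\,\mathbb E\nabla\log\hat\omega+\epsilon$. So the tangential part of $\nabla\log\rho(x)$ is

$$\sigma^{-2}\,\mathbb Et=\nabla_\Sigma\log\tilde\omega(p_*)+O(\kappa^2r+r^3/\sigma^2).$$

The error is $O(n^{-13})$.

The extension of $\zeta$ is constant on normal fibers. Hence $\nabla\zeta(x)$ is tangent at $p_*$ and equals $\nabla_\Sigma\zeta+O(r)$, and $\Delta\zeta(x)=\Delta_\Sigma\zeta+O(dr)$. The tangent plane is a complex line, so $A_J$ preserves both it and its orthogonal complement. The normal part of $\nabla\log\rho$ therefore does not contribute to $\mathcal L\zeta$. On the tangent plane, $A_J$ is multiplication by $1-\mathrm i\tau$. Writing the result in the conformal coordinate $w$ gives the stated formulas, with error $O(\tau n^{-13})$. ∎

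### B.2 Proof of Lemma 2

Put $\bar f=f*\gamma$ and $\mathsf e=|\nabla f|^2*\gamma$. Then $|\nabla\bar f|^2\le\mathsf e$ and $\int\mathsf e\,d\mu=\int|\nabla f|^2\rho$. The Gaussian Poincaré inequality gives

$$\int f^2\rho\le\int\bar f^2d\mu+\sigma^2\int\mathsf e\,d\mu.$$

It remains to bound $\int\bar f^2d\mu$. We use two elementary facts. First, by Cauchy–Schwarz against the Gaussian likelihood ratio,

$$|\bar f(p')-\bar f(p)|^2\le C\sigma^2\mathsf e(p)\qquad\text{if }|p-p'|\le\sigma. \tag{B.1}$$

Second, for a nondecreasing weight $W$ on $[0,L]$,

$$\int_0^Lu^2W\le2L\,W(L)u(L)^2+2L^2\int_0^Lu'^2W. \tag{B.2}$$

*Rods.* Let $p$ lie on rod $i$, within $\sigma$ of $c_i$. On each line through $\Gamma_i$ parallel to $q_i$, the function $f$ vanishes within one standard deviation of the mean of $\gamma(\cdot-p)$. The one-dimensional Gaussian Hardy inequality bounds the integral of $f^2\gamma(\cdot-p)$ over these lines by $C\sigma^2\mathsf e(p)$. The lines carry at least half of the Gaussian mass, so the Gaussian Poincaré inequality gives $\bar f(p)^2\le C\sigma^2\mathsf e(p)$. Averaging over such $p$ and integrating along the rod, we get

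$$h_i\sup_{\text{rod }i}\bar f^2\le R\int_{\text{rod }i}\mathsf e\,d\mu. \tag{B.3}$$

*Links.* Apply (B.2) to each half of a link, oriented toward its rod. The $N$ boundary terms at rod $i$ sum to at most $Ch_i\bar f(3q_i)^2$, which (B.3) controls.

*Patches.* Let $\Sigma_0=\{N\le y\le2N\}$. For $i\ge1$, let $\Sigma_i$ be the part of the sheet with $1\le y\le3$ and $|\xi-i|\le4$. These patches have bounded overlap and uniform Poincaré constants. We have $\omega\asymp H$ on $\Sigma_0$ and $\omega\asymp1$ on the others. Apply (B.1) on the disc of radius $\sigma$ around $p_i$, and then the Poincaré inequality on $\Sigma_i$. For the surface part of $\mu$, this gives

$$\int_{\Sigma_i}\bar f^2d\mu\le Rh_i\bar f(p_i)^2+R\int_{\Sigma_i}\mathsf e\,d\mu.$$

*The sheet.* Area is comparable to $y^{-2}d\xi\,dy$, and the Dirichlet integral is conformally invariant. Cover the sheet by the lines $\xi=-y+s(N+2y)$, $0\le s\le1$. They have $|d\xi/dy|\le1$, and the Jacobian is comparable to $N$. For $y\ge1$ the density of the sheet lies in $[c,C]$. Hardy's inequality

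$$\int_1^{2N}\frac{u^2}{y^2}\,dy\le C\int_1^3u^2\,dy+C\int_1^{2N}u'^2\,dy$$

along these lines reduces that part to the patches. For $y\le1$, use (B.2).

*The cap.* Use (B.2) on vertical lines, in the variable $\log y$. The weight is the density of the cap divided by $y$. It increases up to $y=N$, on an interval of length $O(n)$. This reduces the cap to $\Sigma_0$ and proves the first claim.

If $f$ need not vanish on $\Gamma_i$, take an adjacent index $j=i\pm1$ in $\{1,\dots,N\}$. By (B.1) and the Poincaré inequality on $\Sigma_i$, we have $\bar f(p_i)^2\le R\bar f(p_j)^2+R\int\mathsf e\,d\mu$. So the left side of (B.3) for rod $i$ is at most $Rh\int\mathsf e\,d\mu$. The rest of the proof is unchanged. ∎

### B.3 Proof of Lemma 3

(a) Write $X-c_i=sq_i+\nu$ with $\nu\perp q_i$. In the cylinder $|s|\le\frac14$, $|\nu|\le2r$, Lemma 1(b) shows that the drift is $-\sigma^{-2}A_J\nu+\epsilon$. Consider the process with exactly the drift $-\sigma^{-2}A_J\nu$. Its coordinate $s$ is a Brownian motion, and $\nu$ is an independent Ornstein–Uhlenbeck process viewed in a rotating frame.

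Since $r=n^3\sigma$ and $t_0=\sigma$, this process leaves the cylinder before $t_0$ with negligible probability. By Girsanov's theorem, it can be coupled to agree with $X$ on $[0,t_0]$ except with negligible probability. Because $t_0/\sigma^2=n^{40}$, its law at time $t_0$ is within negligible total variation of $\mathcal N(0,2t_0)\otimes\mathcal N(0,\sigma^2I)$ restricted to $|s|\le\frac14$. This measure is at most $R/h_i$ times the contribution of rod $i$ to $\rho$.

(b) Let $|x'-x|\le\sigma$. The process $X_t+(1-t/t_0)(x'-x)$ starts at $x'$, ends at $X_{t_0}$, and solves the equation of $X$ with a drift error of at most $R$. Girsanov's theorem and Cauchy–Schwarz give

$$|\mathcal T_{t_0}f(x)|^2\le e^R\,\mathcal T_{t_0}|f|^2(x').$$

Integrate over $x'\in B(x,\sigma)$ against $\rho$, and use invariance. The ball has positive mass, and its mass is at least $e^{-R}$ if $x\in\Gamma$.

(c) By (2.1) and Lemma 2, the semigroup killed on $\Gamma$ contracts $L^2(\rho)$ at rate $1/R$. By (b), $\mathbb P_x(T>t_0+t)\le e^{R-t/R}$. Take $T_1$ to be a large enough power of $n$.

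(d) The claims about $T$ and about $[0,t_0]$ follow from (c) and the proof of (a). The set $\{\operatorname{dist}(\cdot,\mathsf S)>r/2\}$ has negligible $\rho$-mass. By (a) and invariance, $X$ avoids it at all grid times, except with negligible probability. The drift is at most $R$ on $B(0,n)$. So if the mesh is a small enough inverse power of $n$, an oscillation larger than $\sigma$ on a grid interval also has negligible probability. Since $\sigma<r/2$, the path stays in $\mathcal G$. ∎

### B.4 Proof of Lemma 4

Cycles that are not good contribute negligible errors throughout. By Lemma 3(c), this remains true when they are weighted by their duration.

**(a)** Parametrize link $\{i,j\}$ by $s\in[0,1]$, starting at $3q_i$. For $0.1\le s\le0.9$, Lemma 1(b) shows that the drift in $\mathcal G$ is, up to a negligible error, that of a product density: a transverse Gaussian times the smoothed link weight $W(s)$. The matrix $J$ annihilates the direction of the link. So $\psi(s)=\int_{0.1}^s1/W$ satisfies $\mathcal L\psi=\epsilon$ there. Moreover,

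$$\psi\asymp N/h_i\ \text{ on }[0.2,0.3],\qquad\psi\asymp1/\theta_{ij}\ \text{ on }[0.5,0.9]. \tag{B.4}$$

By optional stopping, an attempt from $s=0.2$ reaches $0.5$ before $0.1$ with probability at most

$$CN\theta_{ij}/h_i. \tag{B.5}$$

There are at most $R$ attempts, and $\theta_{ij}\le e^{-n^2}$. This proves (a).

**(b)** A cycle from $\Gamma_i$ spends time $t_0$ in $B(c_i,\frac12)$ with probability at least $\frac12$. This ball has mass at most $Ch_i$, so (A.2) gives $\alpha_i\le Rh_i$.

Let $E_{ij}$ be the part of $\mathcal G$ around link $\{i,j\}$ with $0.2\le s\le0.3$. Its mass is at least $ch_i/N$. A good cycle from a gate other than $\Gamma_i$ must pass a midpoint to reach $E_{ij}$. By (a) and the upper bound on $\alpha$, such cycles contribute at most $RN^2e^{-n^2}$ to (A.2). Hence

$$ch_i/N\le\alpha_iT_1\,\mathbb P_{c_i}(\text{the cycle visits }E_{ij}). \tag{B.6}$$

The same argument for $\bigcup_jE_{ij}$, which has mass at least $ch_i$, gives $\alpha_i\ge h_i/R$.

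**(c)** By (B.6) and (b), a cycle from $c_i$ visits $E_{ij}$ with probability at least $1/(RN)$. By (B.4) and optional stopping from that visit, it reaches $s=0.9$ with total probability at least $\theta_{ij}/(Rh)$. By (B.5), it then reaches another midpoint with conditional probability $o(1)$. Otherwise it ends on $\Gamma_j$.

**(d)** Let $\mathsf S_i$ be rod $i$ together with the adjacent thirds of its links. The shell $\{9r\le\operatorname{dist}(\cdot,\mathsf S_i)\le11r\}$ has $\rho$-mass at most $C$. Indeed, only the surface near $p_i$ and the middle thirds of links lie within distance $r$ of it. A good cycle that ends on another gate is in this shell at some grid time. Lemma 3(a) and invariance give $1-P_{ii}\le R/h$.

For the lower bound, the second part of Lemma 2 and Lemma 3(b) show that the process from $c_i$ hits another gate by time $Rh$ with probability at least $\frac12$. At most $Rh/t_0+1$ cycles begin by that time. Each cycle from $\Gamma_i$ meets another gate with probability at most $1-P_{ii}+\epsilon$. Hence $1-P_{ii}\ge1/(Rh)$.

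**(e)** After time $t_0$, a good cycle remains on one side of the gates. We treat the two sides separately.

*The upper side.* To end on $\Gamma_j$, the cycle must traverse a chain of links from $i$ to $j$. We apply (B.5) at successive stopping times.

- It traverses link $\{i,j\}$ with probability at most $RN\theta_{ij}$.
- It traverses a link toward rod $0$, and later one away from rod $0$, with probability at most $RN^2e^{-2n^2}/H$.
- In every other case it traverses two links with free weights. This has probability at most $RN^2e^{-4n^3/3}$.

By (c), $P_{i0}\ge e^{-n^2}/(Rh)$. So the last two bounds are at most $P_{i0}/H$.

*The lower side, below height $N$.* Suppose the cycle ends on $\Gamma_j$ without reaching $y=N$. Lift $\xi$ to $\mathbb R$, starting near $i$. The lifted path must come close to $j+2\pi Nk+2\mathrm i$ for some integer $k$. We show that both $k\le0$ and $k\ge1$ have negligible probability.

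If $k\le0$, the coordinate $\zeta=(\xi-i+\frac12)/y$ must pass from $0$ to $-\frac18$ inside the region $|\zeta|\le\frac18$, $y\le N$. This region avoids the rods and the sides of the sheet, and $G\ge1/n$ in it. Lemma 1(c) gives $\mathcal L\zeta\ge c\tau/n=cn^5$ and $|\nabla\zeta|\le C$. Hence $\mathcal Le^{-n^4\zeta}\le0$, and each attempt succeeds with probability at most $e^{-n^4/8}$.

If $k\ge1$, then $\xi$ must pass from $3N$ to $4N$ inside the region $\frac52N\le\xi\le4N$, $y\le N$. Only the cap is present there, so $\kappa/2\le G\le\kappa$. Put

$$v=\kappa\log(N/y).$$

In this part of $\mathcal G$ we have $0\le v\le n^4+n^3+1$. For $\phi=\exp(n^4\xi/N+v/4)$, Lemma 1(c) gives

$$\mathcal L\phi/\phi\le g\kappa^2\big(\tfrac1{16}-\tfrac18\big)+O(n^4\tau\kappa)<0.$$

A successful attempt multiplies $\phi$ by at least $e^{n^4/2}$, so it has negligible probability.

*The lower side, after reaching height $N$.* Let $\mathcal H$ be the event that the cycle reaches $y=N$ while in $\mathcal G$. Put $v_*=n^3-80\log n$. In the region $4\log n\le v\le v_*$, the cap has density at least $\sigma^{-2}/2$. So Lemma 1(c) applies with $\tilde\omega$ equal to the density of the cap, and $G\ge\kappa(1-n^{-4})$. With $a=1-n^{-3}$,

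$$\frac{\mathcal Le^{av}}{e^{av}}\le ag\kappa\big[\kappa(n^{-4}-n^{-3})+O(1)\big]<0.$$

An attempt from $v=5\log n$ therefore reaches $v_*$ before $4\log n$ with probability at most $e^{-a(v_*-5\log n)}\le R/H$. The levels $4\log n$ and $5\log n$ are more than $2\sigma$ apart, so there are at most $R$ attempts.

Thus the probability that the cycle reaches $y=N$ and later descends to $v_*$ is at most $(R/H)\,\mathbb P(\mathcal H)+\epsilon$. A good cycle in $\mathcal H$ that does not descend ends on $\Gamma_0$, so $\mathbb P(\mathcal H)\le2P_{i0}+\epsilon$. A cycle in $\mathcal H$ that ends on $\Gamma_j$ must descend. The lower side therefore contributes at most $RP_{i0}/H+\epsilon$, and (c) absorbs the negligible term. ∎

### B.5 Proof of Lemma 5

On bounded measurable functions on $\Gamma$, with the supremum norm, define

$$\mathcal K(\lambda)f(x)=\mathbb E_x\big[e^{-\lambda T/T_1}f(X_T)\big].$$

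By Lemma 3(c), this operator is analytic for $|\lambda|<2$, and the event $T>T_1$ contributes a negligible amount. Let $\mathsf E$ send $v\in\mathbb C^{N+1}$ to the function equal to $v_i$ on $\Gamma_i$, and let $(\mathsf k(\lambda)f)_i=\mathcal K(\lambda)f(c_i)$. By Lemma 3(a), the remainder $\mathcal R=\mathcal K-\mathsf E\mathsf k$ has negligible norm. Set

$$Q=\mathsf k\,(I-\mathcal R)^{-1}\,\mathsf E.$$

(a) This follows from $Q=\mathsf k\mathsf E+\epsilon$.

(b) At $\lambda=0$ we have $\varpi\mathcal K=\varpi$ and $\varpi\mathsf E=\alpha$. So $\varpi=\alpha\mathsf k(I-\mathcal R)^{-1}$, and multiplying by $\mathsf E$ gives $\alpha=\alpha Q(0)$.

(c) Let $\mathcal Lf=sf$ with $s=\lambda/T_1$ and $0\ne f\in L^2(\rho)$. By elliptic regularity, $f$ is smooth. By Lemma 3(b), $\mathcal T_tf=e^{st}f$ holds at every point for $t\ge t_0$. The same argument works for every positive time, so $e^{-st}f(X_t)$ is a martingale from any starting point $x$. Stop it at $T\wedge t$. By Lemma 3(b), the contraction of the killed semigroup and the choice of $T_1$,

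$$e^{|s|t}\,\mathbb E_x\big[|f(X_t)|;\,T>t\big]\to0\qquad(t\to\infty).$$

Hence $f(x)=\mathbb E_x[e^{-sT}f(X_T)]$ for all $x$. In particular, $f|_\Gamma$ is a nonzero fixed point of $\mathcal K(\lambda)$. The vector $v=\mathsf k(f|_\Gamma)$ then satisfies $f|_\Gamma=(I-\mathcal R)^{-1}\mathsf Ev$. So $v\ne0$ and $v=Q(\lambda)v$.

(d) By (A.1), the drift depends continuously on $\theta$ in the supremum norm. By Girsanov's theorem, the law of the path on any bounded time interval is continuous in total variation, uniformly in the starting point. The uniform tail bound in Lemma 3(c) then gives norm continuity of $\mathcal K$, and hence of $Q$. Doeblin's condition gives continuity of the normalized invariant measure, and hence of $\alpha/\alpha_0$. ∎
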